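# The Limits of Indexing for Personalized PageRank: Spanning Forests, Steep Edges and a Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liao, Li, Dai and Wang (SIGMOD 2022) index a graph by random spanning forests to speed up single source personalized PageRank (PPR) queries with a small decay factor $\alpha$. We ask how much this index, or any index, can help. We consider simple undirected unweighted graphs on $n$ nodes, given by adjacency lists, and relative error $1/4$ on PPR values of at least $1/n$. Our lower bounds assume $n^{-1/2}\le\alpha\le c$ for a small constant $c>0$.

We first show that a query needs $\Omega(n/\sqrt\alpha)$ probes in the worst case, even when it is given $c\sqrt n$ complete forests. We then show that any index of $S\le cn$ bits leaves $\Omega(\min\{n/\sqrt\alpha,\ n^2/S\})$ probes. Finally, for every $4\le\phi\le n$, we give an index of $\tilde O(n/\phi)$ edges with query time $\tilde O(\phi n)$, where $\alpha$ enters only through logarithms. In the stated range of $\alpha$, the optimal query time is therefore $\tilde\Theta(n^2/S)$ for $n\sqrt\alpha\le S\le cn$. The index rests on a structural theorem: across all but a few edges, the PPR values toward all targets change by at most a factor of two plus a small additive term.

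**KEYWORDS:** Personalized PageRank; Spanning Forest; Index; Lower Bound

## 1 INTRODUCTION

Consider a walk that starts at a node $s$ and, at each step, either stops with probability $\alpha$ or moves to a uniformly random neighbor. The personalized PageRank $\pi(s,t)$ is the probability that it stops at $t$. A single source query asks for all values $\pi(s,t)\ge1/n$ up to a small relative error. Applications such as clustering use a small $\alpha$, which makes the walks long and the query expensive.

On a graph with $m$ edges, simulating walks takes $\tilde O(n/\alpha)$ time, and a Laplacian solver takes $\tilde O(m)$ time [14]. Without preprocessing, a recent lower bound of Cui, Wei and Yang [4] gives $\Omega(\min\{m,n/\sqrt\alpha\})$ probes. It is thus natural to precompute an index. Liao et al. [10] store $O(\log n)$ random spanning forests, arguing that one forest does roughly the work of $n$ walks at a cost that is insensitive to $\alpha$. Their index is small, but their query still pushes through the whole graph in $\tilde O(m/\alpha)$ time.

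Could a better query algorithm reach $\tilde O(n)$ time with these forests? Could a different index of the same size? We show that the first answer is no and the second is yes. All our results concern simple undirected unweighted graphs, and they are as follows.

**A lower bound for forests.** Let $n^{-1/2}\le\alpha\le1/4$ and $n\le m\le n/\sqrt\alpha$. On some graphs with $\Theta(m)$ edges, a query must probe a constant fraction of the graph, even if it is given $c\sqrt m$ independent forests with all their edges (Theorem 3.1).

**A lower bound for every index.** Let $n^{-1/2}\le\alpha\le c$. An index of $S\le cn$ bits leaves $\Omega(\min\{n/\sqrt\alpha,n^2/S\})$ probes per query in the worst case (Theorem 4.1).

**A new structural theorem.** Let $\beta=\alpha/(1-\alpha)$ and $\phi\ge4$. Call an edge $uv$ *steep* if $\pi(u,t)>2\pi(v,t)+\beta\phi$ for some target $t$. Whatever $m$ and $\alpha$ are, only $O(n\log n/\phi)$ edges are steep (Theorem 5.1).

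**A matching index.** For $\alpha\le1/2$ and $4\le\phi\le n$, storing steep edges gives an index of size $\tilde O(n/\phi)$ with query time $\tilde O(\phi n)$ (Theorem 6.2). It can be built in $\tilde O(n/(\phi\alpha^{3/2}))$ expected time (Theorem 6.4). The trade-off is optimal up to logarithmic factors when $n^{-1/2}\le\alpha\le c$ and $n\sqrt\alpha\le S\le cn$ (Corollary 6.3).

These are worst-case results, and we report no experiments. Our query improves on a Laplacian solver only when $m/n$ exceeds the hidden factors.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a simple undirected unweighted graph on $V=\{1,\dots,n\}$ with no isolated nodes. We write $A$, $D$ and $L=D-A$ for its adjacency, degree and Laplacian matrices, and $d_u$ for the degree of $u$. Throughout, $\alpha\le1/2$ and $\beta=\alpha/(1-\alpha)$. Let $M=L+\beta D$, $g=M^{-1}$ and $g_s=g(s,\cdot)$. By [10, Eq. (4)],
$$\pi(s,t)=\beta d_t\,g(s,t).$$

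**Definition 2.1 (Query model).** A *probe* returns the degree of a chosen node or a chosen entry of its adjacency list. The lists are in arbitrary order. An *index* is computed from the graph and $\alpha$, possibly at random, before the source is known. Reading it costs no probes. A query algorithm is *valid* if, for every graph and every $s,t$ with $\pi(s,t)\ge1/n$, the query for $s$ estimates $\pi(s,t)$ within $\pi(s,t)/4$ with probability at least $9/10$.

Our lower bounds assume only validity. Our algorithm handles any relative error $\epsilon$ and threshold $\mu$. Running times count real arithmetic operations, and $\tilde O$ hides factors polylogarithmic in $n$, $1/\alpha$, $1/\epsilon$ and $1/\mu$.

**Definition 2.2 (PageRank forest [10]).** A *PageRank forest* is a rooted spanning forest of $G$, drawn with probability proportional to the product of $\beta d_u$ over its roots $u$.

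For $e=uv$, let $\chi_e=\mathbf 1_u-\mathbf 1_v$ and $\nabla_ex=x(u)-x(v)$. Let $R_e=R(u,v)=\chi_e^\top g\chi_e$. We use $R(u,v)$ for nonadjacent pairs as well. Recall that
$$g(u,u)=\max_x\frac{x(u)^2}{x^\top Mx},\qquad R(u,v)=\max_x\frac{(x(u)-x(v))^2}{x^\top Mx}.\tag1$$
A PageRank forest is a weighted random spanning tree of the graph obtained by joining an extra node to each $u$ with weight $\beta d_u$. By Kirchhoff's formula [11, Ch. 4], it contains $e$ with probability $R_e$.

The rest of this section remains true if $L$ is replaced by the Laplacian of any edge weights $w_e\ge0$, with $D$ unchanged.

The *maximum principle* says that if $x\ge0$ on a set $Z$ and $Mx\ge0$ outside $Z$, then $x\ge0$. Indeed, $Mx$ is negative at a negative minimum of $x$. It follows that $0\le g(s,u)\le g(u,u)$. Also $\sum_u\beta d_ug(s,u)=1$, so $g(s,u)\le1/(\beta d_u)$.

**Lemma 2.3.** *For all nodes $s,t$ and $u\ne v$, we have $|g_s(u)-g_s(v)|\le R(u,v)$ and*
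$$|g_s(u)-g_s(v)|\cdot\min\{g_t(u),g_t(v)\}\le R(u,v)\,g(s,t).$$

*Proof.* Let $h=g_u-g_v$ and $R=R(u,v)$. Then $Mh=0$ outside $\{u,v\}$, $h(u)\ge0\ge h(v)$ and $h(u)-h(v)=R$. Apply the maximum principle with $Z=\{u,v\}$ to $R\mathbf 1\pm h$ and to $Rg_t\pm\min\{g_t(u),g_t(v)\}h$. Then evaluate at $s$. ∎

**Lemma 2.4.** *Let $H(x)=x(1-\ln(\beta x))$, with $H(0)=0$. For all $s,t$,*
$$\sum_ew_e|\nabla_eg_s||\nabla_eg_t|\le2H(g(s,t)).$$

*Proof.* If $s$ and $t$ lie in different components, both sides vanish. Otherwise we restrict to their component, where $g_s,g_t>0$. On $(0,1/\beta]$ we have $H'\ge0$, $H(x)\ge xH'(x)$ and $H''(x)=-1/x$. The last fact gives
$$H(x)-H(y)\ge H'(x)(x-y)+\frac{(x-y)^2}{2\max\{x,y\}}.$$
Write $\max_e$ for the maximum over the two ends of $e$. At every node $v$,
$$(MH(g_s))(v)\ge H'(g_s(v))\,(Mg_s)(v)+\sum_{e\ni v}\frac{w_e(\nabla_eg_s)^2}{2\max_eg_s}.$$
The first term on the right is nonnegative. Multiplying by $g_t(v)$ and summing over $v$ yields
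$$\sum_ew_e(\nabla_eg_s)^2\,\frac{\max_eg_t}{\max_eg_s}\le2H(g(s,t)).$$
The same bound holds with $s$ and $t$ exchanged. Cauchy–Schwarz finishes the proof. ∎

## 3 A LOWER BOUND FOR SPANNING FORESTS

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for all large $n$, $n^{-1/2}\le\alpha\le1/4$ and $n\le m_0\le n/\sqrt\alpha$. Suppose that the index consists of at most $c\sqrt{m_0}$ independent PageRank forests, with all their edges and roots. Then every valid algorithm makes $\Omega(m_0)$ expected probes for some source in some graph with $n$ nodes and $\Theta(m_0)$ edges.*

The idea is to hide two edges that double the PPR value of a hub but rarely appear in a forest.

### 3.1 The hard instance

Let $k=\lfloor\sqrt{m_0}/10\rfloor$ and $q=\lfloor n/(2k)\rfloor$, so that $n/4\le kq\le n/2$. The base graph $G_*$ has two $k$-cliques $\mathcal A$ and $\mathcal B$, a hub $t$, and $kq$ middle nodes. Each middle node is adjacent to $t$ and to one node of $\mathcal B$, and each node of $\mathcal B$ has $q$ middle neighbors. The remaining nodes form a separate path. The source $s$ lies in $\mathcal A$.

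To *switch* an edge $uu'$ of $\mathcal A$ with an edge $vv'$ of $\mathcal B$ is to replace them by $uv$ and $u'v'$. This rewrites four list entries and changes no degree.

Let $G_0$ be $G_*$ after one fixed switch that avoids $s$. Next, pair $\ell=\binom{k-3}2$ edges of $\mathcal A$ with $\ell$ edges of $\mathcal B$, avoiding $s$ and the four nodes of the fixed switch. For $1\le j\le\ell$, let $G_j$ be $G_0$ with the $j$-th pair switched as well. Each list entry of $G_0$ is changed in at most one $G_j$.

### 3.2 Analysis of the instance

**Lemma 3.2.** *In each of $G_0,\dots,G_\ell$, we have $g(v,v)=O(1/k)$ for $v\in\mathcal A\cup\mathcal B$. Moreover,*
$$\pi(s,t)=(1-O(1/k))\,y\,\pi_0,$$
*where $y\in\{2,4\}$ counts the edges between $\mathcal A$ and $\mathcal B$, and $\pi_0\ge1/n$ is the same for all these graphs.*

*Proof.* A node $v$ keeps at least $k-2$ neighbors $w$ in its clique, each of degree at least $k-1$. Summing $x(v)^2\le2(x(v)-x(w))^2+2x(w)^2$ over them gives
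$$(k-2)\,x(v)^2\le2\Big(1+\frac1{\beta(k-1)}\Big)x^\top Mx.$$
Since $\beta(k-1)\ge1/11$, the first claim follows from (1).

Let $M_*$ and $g^*$ belong to $G_*$. By symmetry, $g^*_s$ equals a constant $a$ on $\mathcal A\setminus\{s\}$ and vanishes on $\mathcal B$. Likewise, $g^*_t$ equals a constant $b$ on $\mathcal B$ and vanishes on $\mathcal A$. Let $\Xi=M-M_*$, and let $\chi$ be the sum of $\mathbf 1_u-\mathbf 1_v$ over the $y$ edges with $u\in\mathcal A$ and $v\in\mathcal B$. Then $\Xi g_s^*=a\chi$ and $\Xi g^*_t=-b\chi$. The identity $g=g^*-g^*\Xi g^*+g^*\Xi g\,\Xi g^*$ gives
$$g(s,t)=ab\,(y-\chi^\top g\chi)=ab\,(y-O(1/k)).$$
So we may take $\pi_0=\beta kq\,ab$, and it remains to bound $a$ and $b$.

The values of $g_s^*$ on $\mathcal A$ sum to $1/(\beta(k-1))$. The equation at a node of $\mathcal A\setminus\{s\}$ then gives
$$a=\frac1{\beta(k-1)\,((1+\beta)(k-1)+1)}\ge\frac{50}{\beta m_0}.$$
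Let $b'$ and $b''$ be the values of $g_t^*$ at a middle node and at $t$. The equations at a node of $\mathcal B$ and at a middle node are
$$qb'=(q+\beta(k-1+q))\,b,\qquad 2(1+\beta)b'=b+b''.$$
Since $\beta k^2\le n/100$, we have $\beta k\le q/2$. Hence $b'\le2b$ and $b''\le6b$. It follows that
$$1=\sum_u\beta d_ug_t^*(u)\le\beta b\,(11kq+k^2)\le6\beta m_0b.$$
Therefore $\pi_0\ge2n/(\beta m_0^2)\ge2(1-\alpha)/n\ge1/n$. ∎

*Proof of Theorem 3.1.* The graphs $G_0$ and $G_j$ have the same degrees, and each has two edges that the other lacks. Conditioned on avoiding those edges, their PageRank forests have the same distribution. By Lemma 3.2, each such edge has $R_e=O(1/k)$. So one forest from $G_0$ and one from $G_j$ are within total variation distance $O(1/k)$. For small $c$, the two indexes are within distance $1/10$.

Suppose that the query for $s$ makes $T$ expected probes on $G_0$. For some $j$, it reads an entry changed in $G_j$ with probability at most $T/\ell$. Its outputs on $G_0$ and $G_j$ are then within distance $T/\ell+1/10$. By Lemma 3.2, both values of $\pi(s,t)$ are at least $1/n$, and the two intervals of acceptable estimates are disjoint. The distance is thus at least $8/10$, and $T\ge0.7\ell=\Omega(m_0)$. ∎

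## 4 A LOWER BOUND FOR EVERY INDEX

An arbitrary index could simply record the switch of Section 3. We now hide more switches than the index has bits.

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for all large $n$, $n^{-1/2}\le\alpha\le c$ and $1\le S\le cn$. Every valid algorithm whose index has at most $S$ bits makes $\Omega(\min\{n/\sqrt\alpha,n^2/S\})$ expected probes for some source in some $n$-node graph.*

### 4.1 The hard instance

Let $\gamma$ be a small absolute constant, and let $K$ be an integer with $1\le K\le\gamma^3/(4\beta)$. Let $k$ be the least integer with $\kappa:=\beta k(k-1)\ge K/\gamma$. Then $k\ge2K/\gamma^2$ and $\kappa\le2K/\gamma$, so
$$K\le\gamma\kappa,\qquad\kappa\le\gamma k.$$
Let $r=\lfloor n/(2\kappa k)\rfloor$. Since $\kappa k=O(\gamma^3/\beta^2)=O(\gamma^3n)$, we have $r=\Theta(n/(\kappa k))$.

The graph has $k$-cliques $\mathcal A_{h,i}$ and $\mathcal B_{h,j}$ for $h\in[r]$ and $i,j\in[K]$. One node of each clique is its *port*. There are $K$ sources, and $s_i$ is adjacent to the ports of $\mathcal A_{1,i},\dots,\mathcal A_{r,i}$. This uses at most $\gamma n+K$ nodes, and the others form a separate path.

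For each of the $N=rK^2$ triples $p=(h,i,j)$, we join the ports of $\mathcal A_{h,i}$ and $\mathcal B_{h,j}$. We also reserve $\ell=\lfloor\binom{k-1}2/K\rfloor$ edges in each of these two cliques and pair them up. Reserved edges avoid the ports, and no edge is reserved twice. A hidden value $z_p\in\{0,\dots,\ell\}$ says which pair is switched, with $0$ meaning none.

The two cliques of $p$ are thus joined by $y_p=1$ edge if $z_p=0$, and by $y_p=3$ edges otherwise. Every probe can be answered by at most one *test* of the form "is $z_p=x$?" with $x\ge1$.

**Lemma 4.2.** *Let $p=(h,i,j)$, and let $t\in\mathcal B_{h,j}$ be a node other than the port. Then $\pi(s_i,t)=(1\pm O(\gamma))\,y_p/(r\kappa k)$, with an absolute implied constant.*

*Proof.* Write $s=s_i$, and consider any of the cliques, say $\mathcal C$. At most $3K+1\le4\gamma\kappa$ edges leave it, and $\sum_{u\in\mathcal C}\beta d_u=(1+O(\gamma))\kappa$. Taking $x=\mathbf 1_{\mathcal C}$ in (1) gives $g(u,u)\ge1/(2\kappa)$ for $u\in\mathcal C$.

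Any two nodes $u,u'\in\mathcal C$ have at least $k-2-2K\ge k/2$ common neighbors. Hence $R(u,u')\le4/k\le4\gamma/\kappa$, and $g(u,u')\ge g(u,u)-R(u,u')\ge1/(4\kappa)$. Lemma 2.3 with target $u$ now gives $|g_s(u)-g_s(u')|\le16\gamma\,g_s(u)$. So $g_s$ is nearly constant on $\mathcal C$. Summing the equations $Mg_s=\mathbf 1_s$ over $\mathcal C$, we get for every $u\in\mathcal C$
$$\kappa\,g_s(u)=(1\pm O(\gamma))\sum_{vw\in E:\ v\in\mathcal C,\ w\notin\mathcal C}g_s(w).\tag2$$

Let $x=g_s(s)$. Let $U$ be the maximum of $g_s$ on the cliques $\mathcal A_{\cdot,i}$, and let $W$ be its maximum on the $\mathcal B$-cliques. Let $Z$ be its maximum on the other $\mathcal A$-cliques, with $Z=0$ if $K=1$. At any other source, $g_s\le Z$. By (2),
$$\kappa Z\le2(3KW+Z),\qquad\kappa W\le2(3U+3KZ),\qquad\kappa U\le2(x+3KW).$$
In turn, these give $Z=O(\gamma W)$, $W=O(U/\kappa)$ and $U=O(x/\kappa)$.

Substituting back into (2), we find $g_s=(1\pm O(\gamma))\,x/\kappa$ on $\mathcal A_{h,i}$, and then $g_s=(1\pm O(\gamma))\,y_px/\kappa^2$ on $\mathcal B_{h,j}$. The equation at $s$ reads $(1+\beta)rx=1+O(rU)$, so $x=(1\pm O(\gamma))/r$. Finally, $\beta d_t=\kappa/k$. ∎

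### 4.2 The trade-off

*Proof of Theorem 4.1.* Fix $\gamma$ small enough that the values in Lemma 4.2 are at least $1/n$, and that an estimate with relative error $1/4$ determines $y_p$. From now on, constants may depend on $\gamma$. We have
$$N=\Theta(n\sqrt{\beta K}),\qquad rK\ell=\Theta(n/\sqrt{\beta K}).$$
Choose $K=\lceil C(S/n)^2/\beta\rceil$, with the constant $C$ so large that $N>100(S+3)$. This $K$ is admissible when $c$ is small. Moreover, $rK\ell=\Omega(\min\{n/\sqrt\alpha,n^2/S\})$. It therefore suffices to rule out an algorithm that makes at most $rK\ell/900$ expected probes per query.

Draw the $z_p$ independently, with $\Pr(z_p=0)=1/2$ and the other values equally likely. Run the queries for all $K$ sources, and guess each $y_p$ from the estimates. By Markov's inequality, with probability at least $1/3$ we make at most $Q=N\ell/300$ tests and at most $0.3N$ wrong guesses. Call this event *success*. If we replace the index by a uniformly random string of at most $S$ bits, success still has probability at least $2^{-S-1}/3$.

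Now consider any procedure that has no index, makes at most $Q$ tests, and skips tests whose answers it already knows. Given the past, each test is positive with probability at most $1/\ell$. So the probability of at least $N/10$ positive tests is at most $(\mathrm e/30)^{N/10}\le\exp(-N/10)$. Also, at most $N/30$ triples receive more than $\ell/10$ tests.

Outside that unlikely event, at least $0.8N$ triples receive only negative tests, and at most $\ell/10$ of them. Given the transcript, their values $y_p$ are independent, and each equals $3$ with probability between $0.47$ and $0.5$. At least $0.376N$ guesses are therefore wrong in expectation. By Hoeffding's inequality, at most $0.3N$ are wrong with probability at most $\exp(-N/100)$.

Thus $2^{-S-1}/3\le2\exp(-N/100)$, which contradicts $N>100(S+3)$. ∎

## 5 STEEP EDGES

The hidden edges above join nodes whose PPR values toward some target differ greatly. We now show that no simple graph has many such edges.

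Fix $\phi\ge4$. An edge is *$\phi$-steep for $\beta$* if its ends can be named $u,v$ so that, for some $t$,
$$g(u,t)>2g(v,t)+\phi/d_t.\tag3$$
This is the same as $\pi(u,t)>2\pi(v,t)+\beta\phi$.

### 5.1 Counting steep edges

**Theorem 5.1.** *For every $\beta>0$ and $\phi\ge4$, a simple undirected unweighted graph has at most $2n\lceil\log_22n\rceil/\phi$ edges that are $\phi$-steep for $\beta$.*

Since the target $t$ may depend on the edge, we first remove it from the condition. For an oriented edge $(u,v)$ and a node $w$, let $f_w(u,v)=\max\{0,\,g_w(u)-2g_w(v)\}$.

**Lemma 5.2.**

1. *If $(u,v)$ satisfies (3), the values $f_w(u,v)$ that exceed $1/n$ sum, over $w$, to more than $\phi/2$.*
2. *For every $w$ we have $f_w\le1$. For $0<\xi\le1$, the values $f_w(u,v)$ that exceed $\xi$ sum, over oriented edges, to at most $\lceil\log_2(2/\xi)\rceil$.*

*Proof.* Row $t$ of $Mg_u=\mathbf 1_u$ reads
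$$(1+\beta)d_t\,g(u,t)=[u=t]+\sum_{w:\,wt\in E}g_w(u).$$
Subtracting twice the same identity for $v$ and using (3), we get
$$\sum_{w:\,wt\in E}(g_w(u)-2g_w(v))>\phi-1.$$
Because the graph is simple, each $w$ occurs at most once here. Hence $\sum_{w\in V}f_w(u,v)>\phi-1$. Terms of size at most $1/n$ contribute at most $1$, and $\phi-2\ge\phi/2$. This proves the first part.

For the second part, sum $Mg_w=\mathbf 1_w$ over a level set $\{g_w\ge\lambda\}$. The differences $g_w(u)-g_w(v)$ on the edges leaving this set are positive and sum to at most $1$. In particular, every edge has difference at most $1$, so $f_w\le1$.

If $f_w(u,v)>\xi$, then $\xi<g_w(u)<2(g_w(u)-g_w(v))\le2$. Let $\lambda$ be the largest power of two not exceeding $g_w(u)$. Then $g_w(v)<\lambda$, so the edge leaves the level set of $\lambda$. Also $\xi/2<\lambda\le1$. There are $\lceil\log_2(2/\xi)\rceil$ such levels, and each contributes at most $1$. ∎

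*Proof of Theorem 5.1.* Sum the values $f_w(u,v)>1/n$ over all nodes $w$ and all oriented edges. Each steep edge contributes more than $\phi/2$, while each $w$ contributes at most $\lceil\log_22n\rceil$. ∎

### 5.2 The index

Let $\beta_i=2^i\beta$, and let $I$ be the least $i\ge0$ with $\beta_i\ge1$. Our index $X_\phi$ is the set of edges that are $\phi$-steep for at least one of $\beta_0,\dots,\beta_I$. By Theorem 5.1,
$$|X_\phi|=O\big(n\log n\,\log(1/\alpha)/\phi\big).$$
The extra scales ensure that every edge outside the index has small resistance.

**Lemma 5.3.** *If $e=uv\notin X_\phi$, then $R_e\le18\psi$, where $\psi=\phi/\min\{d_u,d_v\}$.*

*Proof.* Let $M_i=L+\beta_iD$, $g^i=M_i^{-1}$ and $x_i=g^i(u,v)$. Since (3) fails for the targets $u$ and $v$,
$$g^i(u,u),\ g^i(v,v)\le2x_i+\psi\qquad(0\le i\le I).$$
As $x_I\le1/d_u\le\psi$, there is a least $i$ with $x_i\le4\psi$. If $i=0$, then $R_e\le2x_0+2\psi\le10\psi$. Otherwise, $M_i\preceq2M_{i-1}$ gives
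$$2x_i+\psi\ge g^i(u,u)\ge\tfrac12g^{i-1}(u,u)\ge\tfrac12x_{i-1}>2\psi,$$
so $\psi/2<x_i\le4\psi$.

The inverse of the $\{u,v\}$ block of $g^i$ is the Schur complement of $M_i$ on $\{u,v\}$. It is diagonally dominant, and its off-diagonal entry is $-c_i$, where
$$c_i=1+A_{uW}\big((1+\beta_i)D_{WW}-A_{WW}\big)^{-1}A_{Wv},\qquad W=V\setminus\{u,v\}.$$
The Neumann series of this inverse shows that $c_i\le c_0$, and diagonal dominance gives $R_e\le1/c_0$. Inverting the $2\times2$ block, we conclude that
$$R_e\le\frac1{c_i}=\frac{g^i(u,u)\,g^i(v,v)-x_i^2}{x_i}\le3x_i+4\psi+\frac{\psi^2}{x_i}\le18\psi.\qquad∎$$

## 6 SINGLE SOURCE PPR QUERY

Our query keeps the indexed edges, samples the others, and solves a linear system on the result. There are two challenges. First, a spectral approximation does not control small entries of $g$, so we need an entrywise sampling theorem. Second, the right sampling rates depend on the unknown vector $\pi(s,\cdot)$.

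### 6.1 Sampling the other edges

**Theorem 6.1.** *Let $X\supseteq X_\phi$, $s\in V$, $0<\delta\le1$, $0<\eta\le1/2$ and $\Lambda\ge\ln(2n/(\alpha\delta))$. For a large absolute constant $C_0$, put*
$$\Gamma=C_0\Lambda^3/\eta^2,\qquad\rho_u=\frac{1+\pi(s,u)/\delta}{d_u},\qquad q_{uv}=\phi(\rho_u+\rho_v).$$
*Keep the edges of $X$ with weight $1$. Keep every other edge $e$ independently with probability $p_e\ge\min\{1,\Gamma q_e\}$, with weight $1/p_e$. Let $\tilde L$ be the resulting Laplacian and $\tilde g=(\tilde L+\beta D)^{-1}$. With probability at least $1-\exp(-4\Lambda)$,*
$$|\beta d_t\,\tilde g(s,t)-\pi(s,t)|\le\eta\,(\pi(s,t)+\delta)\quad\text{for all }t.$$

*Proof.* Let $\theta=\delta/\beta$. We decide the edges $e\notin X$ with $p_e<1$ one at a time, in uniformly random order. Undecided edges have weight $1$, and primes refer to the current weights. We track three families of quantities of the form $Q=a^\top g'b$, each with a scale $\sigma$:

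- (a) $R'_f$ for every edge $f$, with $\sigma=R_f$.
- (b) $g'(x,t)$ for all $x,t$, with $\sigma=g(x,t)+\phi/d_t$.
- (c) $g'(s,t)$ for all $t$, with $\sigma=g(s,t)+\theta/d_t$.

Call a state *good* if every $Q$ is within $\eta\sigma$ of its initial value. We stop the process at the first state that is not good. By (c), it suffices to show that this is unlikely to happen.

**Bounds in a good state.** Put $Y_e=(a^\top g'\chi_e)(\chi_e^\top g'b)$. We claim that, with $e$ ranging over the undecided edges,
$$R'_e=O(q_e),\qquad|Y_e|=O(q_e\sigma),\qquad\sum_e|Y_e|=O(\Lambda\sigma).\tag4$$
The first bound follows from (a) and Lemma 5.3. For family (a), Cauchy–Schwarz gives $Y_e\le R'_fR'_e$. Also $\sum_eY_e\le\chi_f^\top g'L'g'\chi_f\le R'_f$. This proves (4) for that family.

For (b) and (c), we have $|Y_e|=|\nabla_eg'_x||\nabla_eg'_t|$, where $x=s$ in (c). Let $e=uv$. Since $e$ is not steep and (b) holds,
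$$g'(u,t)\le\tfrac32g(u,t)+\frac\phi{2d_t}\le3g(v,t)+\frac{2\phi}{d_t}\le6g'(v,t)+\frac{5\phi}{d_t}.$$
The same holds with $u$ and $v$ exchanged. So $|\nabla_eg'_t|\le5\min\{g'_t(u),g'_t(v)\}+5\phi/d_t$, and Lemma 2.3 gives
$$|Y_e|\le5R'_e\,g'(x,t)+\frac{5\phi}{d_t}\,|\nabla_eg'_x|.$$
The first term is $O(q_e\sigma)$. In family (b), so is the second, because $|\nabla_eg'_x|\le R'_e$. In family (c), goodness gives $g'_s(u)\le\frac32\theta\rho_u$ and $g'_s(v)\le\frac32\theta\rho_v$. The second term is then $O(q_e\theta/d_t)=O(q_e\sigma)$.

Finally, Lemma 2.4 gives $\sum_e|Y_e|\le2H(g'(x,t))$. Let $y_0=\min\{\phi,\theta\}/n$, so that $y_0\le\sigma$ and $1/(\beta y_0)\le n/(\alpha\delta)$. Since $H$ is increasing on $[0,1/\beta]$,
$$H(g'(x,t))\le\max\{g'(x,t),y_0\}\,(1-\ln(\beta y_0))=O(\Lambda\sigma).$$
This proves (4).

**One step.** Suppose that $N$ edges are undecided and that $e$ is chosen. Its weight changes by a random amount $z$ with $\mathbb Ez=0$, $|z|\le1/p_e$ and $\mathbb Ez^2\le1/p_e$. Since $p_e\ge\Gamma q_e$, we have $|z|R'_e=O(1/\Gamma)\le1/2$. By the Sherman–Morrison formula, $Q$ changes by
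$$\Delta Q=-\frac{zY_e}{1+zR'_e}=-zY_e+\frac{z^2R'_eY_e}{1+zR'_e}.$$
By (4), $|\Delta Q|=O(\sigma/\Gamma)$. Averaging over $e$ and $z$, conditionally on the past, we also get
$$|\mathbb E\,\Delta Q|\le\frac2N\sum_e\frac{R'_e|Y_e|}{p_e}=O\Big(\frac{\Lambda\sigma}{\Gamma N}\Big),\qquad\mathbb E\,(\Delta Q)^2\le\frac4N\sum_e\frac{Y_e^2}{p_e}=O\Big(\frac{\Lambda\sigma^2}{\Gamma N}\Big).$$

**All steps.** We have $\sum_{N\le m}1/N=O(\Lambda)$. So the total drift of the stopped process is $O(\Lambda^2\sigma/\Gamma)\le\eta\sigma/2$, and its total conditional variance is $O(\Lambda^2\sigma^2/\Gamma)$.

Freedman's inequality [5] concerns a martingale with increments at most $B$ in absolute value and total conditional variance at most $\mathcal V$. It bounds the probability of a deviation $\lambda$ by $2\exp(-\lambda^2/(2\mathcal V+2B\lambda/3))$. With $\lambda=\eta\sigma/2$, it shows that $Q$ ends more than $\eta\sigma$ from its initial value with probability at most $\exp(-\Omega(C_0\Lambda))$. A union bound over the at most $3n^2$ quantities completes the proof. ∎

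### 6.2 The proposed algorithm

Algorithm 1 learns the sampling rates by halving the threshold in each round. The estimate from one round sets the rates of the next (Line 9).

**Algorithm 1: Query with a steep edge index**

```
Input:  index X, source s, parameters α, φ, ε, μ
Output: an estimate π̂(t) for every node t
1  η ← ε/4;  Λ ← ln(4n/(αμ));  Γ ← C0·Λ³/η²;  r(u) ← 2 for all u
2  for j = 0, 1, ..., ⌈log2(1/μ)⌉ do
3      δ ← 2^(−j);  abort if Σ_u r(u) > 5n + 3/δ
4      mark each entry of the list of each u independently
           with probability a_u = min{1, 2Γφ·r(u)/d_u}
5      keep the edges of X with weight 1; keep each marked uv ∉ X
           with weight 1/p_uv, where p_uv = 1 − (1 − a_u)(1 − a_v)
6      let L̃ be the Laplacian of the kept edges
7      solve (L̃ + βD)x = 1_s to relative error ηδ/√n in the matrix norm
8      π̂(t) ← max{0, β·d_t·x(t)} for all t
9      r(u) ← 3 + 4π̂(u)/δ for all u
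10 return π̂
```

Line 7 uses the solver of Spielman and Teng [14]. Given a positive definite, symmetric, diagonally dominant matrix $\tilde M$ with $N$ nonzeros and a vector $b$, it returns $x$ with $\|x-\tilde M^{-1}b\|_{\tilde M}\le\zeta\|\tilde M^{-1}b\|_{\tilde M}$ with probability at least $2/3$. It takes $\tilde O(N\log(1/\zeta))$ time. We take the coordinatewise median of $O(\Lambda)$ runs.

**Theorem 6.2.** *Let $\alpha\le1/2$, $\phi\ge4$, $0<\epsilon,\mu\le1$ and $X\supseteq X_\phi$. For every source $s$, Algorithm 1 runs in expected time*
$$\tilde O\big(|X|+\phi\,(n+1/\mu)/\epsilon^2\big).$$
*With probability at least $1-1/n$, its output satisfies $|\hat\pi(t)-\pi(s,t)|\le\epsilon\max\{\pi(s,t),\mu\}$ for all $t$.*

*Proof.* We show by induction that, unless an earlier round has failed, each round starts with
$$r(u)\ge1+\pi(s,u)/\delta\ \text{ for all }u,\qquad\sum_ur(u)\le5n+3/\delta.$$
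This is clear for $j=0$. Given the invariant, $p_{uv}\ge\max\{a_u,a_v\}\ge\min\{1,\Gamma q_{uv}\}$, so Theorem 6.1 applies.

Let $\tilde M=\tilde L+\beta D$. We have $\tilde M\succeq\beta D$ and $\|\tilde g_s\|_{\tilde M}^2=\tilde g(s,s)\le1/\beta$. A successful solver run therefore changes each $\beta d_t\,\tilde g(s,t)$ by at most $\eta\delta\sqrt{d_t/n}\le\eta\delta$. Except with probability $2\exp(-4\Lambda)$, the round ends with
$$|\hat\pi(t)-\pi(s,t)|\le\frac\epsilon2\,(\pi(s,t)+\delta)\quad\text{for all }t.$$
This implies $\pi(s,u)\le2\hat\pi(u)+\delta$ and $\sum_u\hat\pi(u)\le(3+n\delta)/2$. Line 9 thus restores the invariant for $\delta/2$. In the last round $\delta\le\mu$, which gives the error bound. The failure probabilities of the $O(\Lambda)$ rounds sum to at most $1/n$.

By Line 3, each round marks $O(\Gamma\phi(n+1/\mu))$ entries in expectation. They can be generated by geometric skips at constant cost per marked entry and per node. The time bound now follows from that of the solver. ∎

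**Corollary 6.3.** *Let $n^{-1/2}\le\alpha\le c$ and $n\sqrt\alpha\le S\le cn$, with $c$ as in Theorem 4.1. Among valid algorithms with an index of at most $S$ bits, the optimal worst-case expected query time is $\tilde\Theta(n^2/S)$.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, take $\phi=C(n/S)\log^3n$ with $C$ large, so that $X_\phi$ fits in $S$ bits. Apply Theorem 6.2 with $\epsilon=1/4$ and $\mu=1/n$. ∎

### 6.3 Building the index

The set $X_\phi$ can be found by matrix inversion, but a small superset is much cheaper to compute.

We use forward push [1]. From a source $w$ with threshold $r_{\max}$, it returns nonnegative underestimates of all $\pi(w,u)$ with error at most $r_{\max}d_u$. It takes $O(1/(\alpha r_{\max}))$ time, which includes scanning the lists of all nodes with a nonzero estimate. The algorithm of [4, Theorem 1.2] gives the same guarantee with high probability in $\tilde O(1/(\sqrt\alpha\,r_{\max}))$ time.

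**Theorem 6.4.** *For $\alpha\le1/2$ and $4\le\phi\le n$, one can compute a set $X$ of expected size $\tilde O(n/\phi)$ that contains $X_\phi$ with probability at least $1-1/n$. The expected time is $\tilde O(n/(\phi\alpha^2))$ with forward push, and $\tilde O(n/(\phi\alpha^{3/2}))$ with the algorithm of [4].*

*Proof.* Let $\lambda=\lceil\log_22n\rceil$. For each scale $\beta_i$ and each $\xi\in\{2^{-1},\dots,2^{-\lambda}\}$, sample every node independently with probability $\min\{1,20\lambda\xi\ln(n/\alpha)/\phi\}$. From each sampled $w$, run push with decay factor $\beta_i/(1+\beta_i)$ and threshold $\beta_i\xi/8$. This gives a nonnegative $\hat g$ with $g_w-\xi/8\le\hat g\le g_w$, where $g$ and $f_w$ now refer to $\beta_i$. Add to $X$ every edge $uv$ with $\hat g(u)-2\hat g(v)>\xi/2$.

Suppose that $(u,v)$ satisfies (3) for $\beta_i$. By Lemma 5.2, for some $\xi$ more than $\phi/(4\lambda\xi)$ nodes $w$ have $f_w(u,v)\in(\xi,2\xi]$. Each of them adds the edge if it is sampled. None is sampled with probability at most $(\alpha/n)^5$. A union bound over edges and scales gives the containment.

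Conversely, $w$ adds only edges with $f_w>\xi/4$, and by Lemma 5.2 there are $O(\lambda/\xi)$ of these. For each pair $(i,\xi)$, we sample $\tilde O(n\xi/\phi)$ nodes in expectation. Each costs $O(1/(\alpha^2\xi))$ with forward push, or $\tilde O(1/(\alpha^{3/2}\xi))$ with [4]. In the latter case we cap the time and output size of each call at these bounds, and set its failure probability to a small inverse polynomial in $n/\alpha$. Summing over $i$ and $\xi$ proves the theorem. ∎

## 7 RELATED WORK

**PPR indexes.** FORA+ [15] and SpeedPPR+ [16] store endpoints of random walks. Liao et al. [10] replace the walks by forests, and StackIndex [17] uses loop-erased walks to serve several decay factors. We know of no earlier index of size $\tilde O(n)$ with query time $\tilde O(n)$ on all simple undirected graphs and polylogarithmic dependence on $1/\alpha$. The recent local algorithms of [4, 9] reduce the dependence on $\alpha$ for degree-normalized additive error, which is a different guarantee.

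**Lower bounds.** Bertram and Jensen [3] and Jiang et al. [6] prove lower bounds for single source queries with constant $\alpha$. The closest result to ours is the single pair bound of Cui, Wei and Yang [4], which covers small $\alpha$. These bounds are for algorithms without an index. Theorem 3.1 shows that the $n/\sqrt\alpha$ barrier of [4] survives polynomially many forests, and Theorem 4.1 shows how much of it survives an arbitrary index. Hiding a degree-preserving switch and guessing the index are both standard techniques.

**Edge sampling.** Sampling by effective resistance is due to Spielman and Srivastava [13]. Refining the sampling rates in rounds is familiar from Kapralov et al. [7]. Tracking entries of an inverse by a Sherman–Morrison martingale follows Li and Schild [8]. Lemma 2.4 is a localization estimate in the spirit of Schild, Rao and Srivastava [12], and its proof is a standard entropy computation (compare [2]). What we add to these tools is the count of steep edges, and the proof that storing them makes entrywise sampling possible.

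## 8 CONCLUSION

On simple undirected unweighted graphs with $n^{-1/2}\le\alpha\le c$, even $c\sqrt n$ PageRank forests leave a worst-case query cost of $\Omega(n/\sqrt\alpha)$. An index of $\tilde O(n)$ steep edges reduces this to $\tilde O(n)$. More generally, the product of index size and optimal query time is $\tilde\Theta(n^2)$ for $n\sqrt\alpha\le S\le cn$. Our bounds do not meet for smaller $S$, and our lower bounds do not cover smaller $\alpha$. We also leave open whether the index can be built in $\tilde O(m)$ time for every $\alpha$.

## REFERENCES

[1] R. Andersen, F. Chung, and K. Lang. 2006. Local Graph Partitioning using PageRank Vectors. In *FOCS*.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. 2015. Disorder, Entropy and Harmonic Functions. *Ann. Probab.* 43.

[3] C. Bertram and M. V. Jensen. 2026. Personalized PageRank Estimation in Undirected Graphs. arXiv:2602.10843.

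[4] G. Cui, Z. Wei, and M. Yang. 2026. Revisiting Local Push: Faster Algorithms and Optimal Query Complexity for PageRank and Effective Resistance. arXiv:2609.12076.

[5] D. A. Freedman. 1975. On Tail Probabilities for Martingales. *Ann. Probab.* 3.

[6] X. Jiang, H. Liu, S. Luo, and X. Xiao. 2026. Near-Optimality for Single-Source Personalized PageRank. *Proc. ACM Manag. Data* 4, 2.

[7] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. 2014. Single Pass Spectral Sparsification in Dynamic Streams. In *FOCS*.

[8] H. Li and A. Schild. 2018. Spectral Subspace Sparsification. In *FOCS*.

[9] R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. 2026. Nearly Optimal Personalized PageRank Computation. arXiv:2610.06959.

[10] M. Liao, R.-H. Li, Q. Dai, and G. Wang. 2022. Efficient Personalized PageRank Computation: A Spanning Forests Sampling Based Approach. In *SIGMOD*.

[11] R. Lyons and Y. Peres. 2016. *Probability on Trees and Networks*. Cambridge University Press.

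[12] A. Schild, S. Rao, and N. Srivastava. 2018. Localization of Electrical Flows. In *SODA*.

[13] D. A. Spielman and N. Srivastava. 2011. Graph Sparsification by Effective Resistances. *SIAM J. Comput.* 40.

[14] D. A. Spielman and S.-H. Teng. 2014. Nearly Linear Time Algorithms for Preconditioning and Solving Symmetric, Diagonally Dominant Linear Systems. *SIAM J. Matrix Anal. Appl.* 35.

[15] S. Wang, R. Yang, X. Xiao, Z. Wei, and Y. Yang. 2017. FORA: Simple and Effective Approximate Single-Source Personalized PageRank. In *KDD*.

[16] H. Wu, J. Gan, Z. Wei, and R. Zhang. 2021. Unifying the Global and Local Approaches: An Efficient Power Iteration with Forward Push. In *SIGMOD*.

[17] J. Zhou, M. Liao, R.-H. Li, L. Lin, and G. Wang. 2025. One Index for All: Towards Efficient Personalized PageRank Computation for Every Damping Factor. *Proc. ACM Manag. Data* 3, 4.
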